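# How Many Extra Facilities Make Trip Covering Tractable on Segments and Tree Networks?

Claude

*Autonomous unpublished manuscript*

**Abstract** In the trip covering location problem, entry and exit points are placed on a high-speed network in the plane so that origin-destination pairs can travel within given acceptance levels. We ask how many facilities a polynomial algorithm needs in order to lose little more demand than the best choice of $m$ facilities. Levels are met up to an additive tolerance $\eta$, and running times are polynomial in $\log(1/\eta)$. Suppose first that passengers take the fastest route. On a segment, $2m$ facilities suffice to lose at most $2+\varepsilon$ times the optimal loss. If the Unique Games Conjecture holds and P ≠ NP, no constant below 2 gives any bound on this ratio. On a tree with $M$ edges and $N$ pairs, a randomized algorithm attains the ratio $1+\varepsilon$ with $O(\varepsilon^{-1}m\log^2M\log N)$ facilities, and a logarithmic factor is necessary under standard complexity assumptions. If passengers use their nearest facilities instead, it is NP-hard, even on a segment, to decide whether any number of facilities can cover all pairs.

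**Keywords** Location · Covering Problem · Transportation · Approximation Algorithm

## 1 Introduction

In a trip covering problem the demand consists of origin-destination pairs (O/D pairs), and a pair needs a suitable facility at each end. Körner, Mesa, Perea, Schöbel and Scholz [13] studied such a problem in a mixed planar-network space. Passengers move at unit speed in the plane and faster along a network, which they can enter and leave only at facilities. A pair is covered if its travel time does not exceed an acceptance level. That paper locates two facilities on a segment or a tree in polynomial time, and proposes branch & bound for $m$ facilities on a segment.

For large $m$ a fast exact method cannot be expected. If the demand points lie on the segment and each level equals the riding time, a pair is covered only by facilities at its two ends. The problem is then to find a densest subgraph on $m$ vertices. This example relies on a rigid budget, however, which suggests our question: *how many extra facilities does an efficient algorithm need to compete with the best $m$?*

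For instance, suppose that $m$ well-placed stations would win all, or nearly all, of the traffic in a railway corridor. The company cannot compute their positions, and wants to know how many stations it must build to obtain a comparable result.

The answer depends on the network and on the two models of passenger behavior in [13], which are equivalent for two facilities. Our guarantees compare the demand that is *lost*, and they allow an additive tolerance $\eta$ in the levels at a cost polynomial in $\log(1/\eta)$.

- On a segment with fastest routes, $2m$ facilities lose at most $2+\varepsilon$ times as much as the best $m$ (Theorem 1). In particular, if $m$ facilities can cover every pair, we do so with $2m$. The factor 2 is optimal if the Unique Games Conjecture holds and P ≠ NP, even for levels proportional to the direct distance (Theorem 3).
- On trees with fastest routes, a polylogarithmic factor suffices for a randomized algorithm (Corollary 2). A logarithmic factor is necessary under standard complexity assumptions (Theorem 4).
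- With nearest facilities, no factor suffices on a segment unless P = NP (Theorem 5).

Later work on this model treats two transfer points on general networks [16] and one new station under time constraints [17]. We know of no earlier approximation guarantee for it when $m$ is part of the input. Approximability has been studied for hub covering problems [12], and complexity for bus stop problems with total cost objectives [6].

Several of our tools are borrowed. The order of entry and exit on a segment and the convexity of covering sets come from [13]. The factor 2 is related to LP rounding for stabbing rectangles and unions of two intervals [2, 10]. We solve an implicit relaxation by multiplicative weights [1], as is done for geometric hitting sets in [3]. Splitting routes at separator vertices follows distance labeling [11] and junction methods in network design [4]. The new steps are to turn the requirement of *two* compatible facilities into a hitting condition, and to construct the lower bounds within the Euclidean model.

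Section 2 states the problem, and Section 3 develops the algorithms for segments and trees. Section 4 contains the lower bounds for fastest routes, and Section 5 deals with nearest facilities. We close with conclusions and open questions.

## 2 Problem Formulation and Notation

An instance consists of the following rational data.

- Demand points $A_i=(a_i,b_i)\in\mathbb R^2$, $i=1,\dots,n$.
- A set $\mathcal P$ of $N$ O/D pairs $P=(i,j)$. Each has a weight $t_P>0$ and an acceptance level $0\le d_P<\|A_i-A_j\|$, where $\|\cdot\|$ is the Euclidean norm.
- A connected plane network $\mathcal N$ with $M$ straight edges and shortest path distance $d$.
- A speed factor $\alpha\in(0,1)$.

The travel time of $P=(i,j)$ with entry $X\in\mathcal N$ and exit $Y\in\mathcal N$ is
$$h_P(X,Y)=\|A_i-X\|+\alpha\,d(X,Y)+\|Y-A_j\|.$$
For a finite set $\mathcal X\subset\mathcal N$ of facilities, the two models of [13] are as follows.

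- **Minimal distance to the facilities.** $f^1_P(\mathcal X)$ is the minimum of $h_P(X,Y)$ over facilities $X$ nearest to $A_i$ and facilities $Y$ nearest to $A_j$.
- **Minimal overall distance.** $f^2_P(\mathcal X)$ is the minimum of $h_P(X,Y)$ over all $X,Y\in\mathcal X$.

**Definition 1** Fix one of the two functions and call it $f$. The pair $P$ is *$\eta$-covered* by $\mathcal X$ if $f_P(\mathcal X)\le d_P+\eta$, and *covered* if this holds for $\eta=0$. Let $U_\eta(\mathcal X)$ be the total weight of the pairs that are not $\eta$-covered, and let
$$U(m)=\min_{|\mathcal X|\le m}U_0(\mathcal X).$$

Minimizing $U_0$ is the same as maximizing the covered demand. We use $f=f^2$ except in Section 5. Tolerances $\eta>0$ are always assumed to satisfy $\bar d_P:=d_P+\eta<\|A_i-A_j\|$ for every pair.

**Trip covering with extra facilities.** Given an instance, an integer $m$ and a tolerance $\eta$, find $\mathcal X\subset\mathcal N$ with
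$$|\mathcal X|\le\rho m\qquad\text{and}\qquad U_\eta(\mathcal X)\le\lambda\,U(m).$$

A *$(\rho,\lambda)$-algorithm* solves this problem in time polynomial in the input size and $\log(1/\eta)$. The finite numbers $\rho,\lambda$ may depend on the instance. Whatever $\lambda$ is, such an algorithm must $\eta$-cover every pair when $U(m)=0$.

*Remark 1* We count arithmetic operations and square roots at unit cost. If the edge lengths are rational, as on the segment $[0,L]\times\{0\}$, each of our comparisons involves a bounded number of square roots of rationals of polynomial size. The algorithms are then polynomial on a Turing machine too. Our lower bounds use rational edge lengths, and extend to randomized algorithms if P ≠ NP is replaced by NP ⊄ BPP.

We end this section with a property of a single edge. Put the edge on the horizontal axis and identify $(x,0)$ with $x$. For $P=(i,j)$, direct the axis so that $a_i\le a_j$, and define the convex functions
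$$u(x)=\|A_i-(x,0)\|-\alpha x,\qquad v(y)=\|A_j-(y,0)\|+\alpha y. \tag{1}$$
Then
$$h_P(x,y)\ge u(x)+v(y),\quad\text{with equality if }x\le y. \tag{2}$$
The next lemma builds on Theorem 1 and Lemma 3 of [13].

**Lemma 1** *Suppose that $h_P(x_0,y_0)\le\bar d_P$ for some points $x_0,y_0$ of the edge. Then, for all its points $x,y$, we have $h_P(x,y)\le\bar d_P$ if and only if $u(x)+v(y)\le\bar d_P$.*

*Proof* Suppose $x_0\ge y_0$, and let $w$ be the point of $[y_0,x_0]$ nearest to $a_i$. Then $|w-a_i|\le|x_0-a_i|$. Either $w=y_0$ or $y_0<w\le a_i\le a_j$, so also $|w-a_j|\le|y_0-a_j|$. The triangle inequality at $(w,0)$ gives $h_P(x_0,y_0)\ge\|A_i-A_j\|>\bar d_P$, a contradiction. Hence $x_0<y_0$.

The convex set $\{(x,y):u(x)+v(y)\le\bar d_P\}$ contains $(x_0,y_0)$. It misses the diagonal, because $u(x)+v(x)\ge\|A_i-A_j\|$. It therefore lies in the half-plane $x<y$, and the claim follows from (2). □

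## 3 The Reweighting Method for $m\ge2$ Facilities

We may assume $m\le2N$, since no pair uses more than two facilities. Divide each edge into equal cells of length at most $\eta/2$, and let $\Gamma$ be the set of their midpoints. We can choose the cells so that $K=|\Gamma|\ge2$ and $\log K$ is polynomial. The grid $\Gamma$ is never listed explicitly. A *run* is a set of consecutive grid points of one edge.

Moving each facility to the midpoint of its cell changes each travel time by at most $2(1+\alpha)\eta/4\le\eta$. So there is a set $\mathcal X^*\subseteq\Gamma$ with
$$|\mathcal X^*|\le m,\qquad U_\eta(\mathcal X^*)\le U(m). \tag{3}$$

We now separate the travel time into an entry term and an exit term. An *elimination tree* of $\mathcal N$ is a rooted tree on its vertices in which, for each edge of $\mathcal N$, one end is an ancestor of the other. Its height $H$ is the largest number of vertices on a path from the root to a leaf. Given such a tree, we define subsets $C\subseteq\Gamma$ called *pieces*, each with functions $u_{PC},v_{PC}$ on $C$ for every pair $P=(i,j)$.

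- Each edge gives the piece formed by its grid points. If two of them $\eta$-cover $P$, we take the functions (1). Otherwise we set both functions equal to $\bar d_P$. By Lemma 1, the first case occurs exactly when $h_P(x^*,y^*)\le\bar d_P$ for grid minimizers $x^*$ of $u$ and $y^*$ of $v$.
- Each vertex $c$ gives the piece formed by the grid points of all edges with an end in the subtree rooted at $c$. Here
$$u_{PC}(X)=\|A_i-X\|+\alpha d(X,c),\qquad v_{PC}(Y)=\alpha d(c,Y)+\|Y-A_j\|.$$

There are at most $3M$ pieces, and each grid point lies in at most $H+1$ of them. On a segment we use only the single edge piece.

**Lemma 2** *Let $X,Y\in\Gamma$. Then $h_P(X,Y)\le\bar d_P$ if and only if some piece $C$ contains $X$ and $Y$ and satisfies $u_{PC}(X)+v_{PC}(Y)\le\bar d_P$.*

*Proof* Sufficiency follows from Lemma 1 for edge pieces and from the triangle inequality for vertex pieces. Necessity follows from Lemma 1 if $X$ and $Y$ lie on the same edge.

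Otherwise, consider the vertices on a shortest path from $X$ to $Y$. Consecutive ones are adjacent, so one of them, $c$, is an ancestor of all the others. The piece of $c$ contains $X$ and $Y$, and $d(X,Y)=d(X,c)+d(c,Y)$. □

Let $z$ be a positive weight function on $\Gamma$, and let $z(B)$ denote the total weight of a set $B$. Define
$$\omega_{PC}=\max_{\theta\in\mathbb R}\ \min\big\{z(\{u_{PC}\le\theta\}),\ z(\{v_{PC}\le\bar d_P-\theta\})\big\},\qquad \omega_P=\sum_C\omega_{PC}. \tag{4}$$
By Lemma 2, a set that meets both sublevel sets in (4), for some $C$ and $\theta$, $\eta$-covers $P$. Thus a large $\omega_P$ makes $P$ easy to cover by sampling from $z$. A small $\omega_P$ identifies a light set that no solution covering $P$ can avoid.

**Lemma 3** *For each pair $P$ there is a set $B_P\subseteq\Gamma$ with $z(B_P)\le2\omega_P$ that meets every subset of $\Gamma$ which $\eta$-covers $P$.*

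*Proof* Fix a piece $C$, omit the indices, and put
$$I_C=\{X\in C: z(\{u\le u(X)\})\le\omega\},\qquad J_C=\{Y\in C: z(\{v\le v(Y)\})\le\omega\}.$$
If $I_C$ is nonempty, its defining inequality at a point with the largest value of $u$ gives $z(I_C)\le\omega$. Likewise $z(J_C)\le\omega$.

Suppose $X,Y\in C$ satisfy $u(X)+v(Y)\le\bar d_P$, with $X\notin I_C$ and $Y\notin J_C$. Then $\theta=u(X)$ makes both terms in (4) larger than $\omega$, which is impossible. By Lemma 2 we may take $B_P=\bigcup_C(I_C\cup J_C)$. □

Let $\mathcal P_z=\{P:\omega_P<1\}$, and put
$$T(z)=\sum_{P\in\mathcal P_z}t_P,\qquad S(z)=\sum_{P\in\mathcal P_z}t_P(1-\omega_P).$$
The following algorithm moves weight towards the sets $B_P$ of these pairs.

**Algorithm 1 (Reweighting)**

**Input:** An instance with its pieces, the integer $m$, and rational parameters $\kappa>0$ and $0<\delta<1/2$.

1. Set $w\equiv1$ on $\Gamma$ and $R=\lceil m\lceil\log_2K\rceil/\delta^2\rceil$.
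2. Repeat $R$ times:
   - (a) Set $z=\kappa w/w(\Gamma)$ and compute all $\omega_P$ and $B_P$. If $\mathcal P_z$ is empty, return $z$.
   - (b) Let $g(X)$ be the total weight of the pairs $P\in\mathcal P_z$ with $X\in B_P$, divided by $T(z)$.
   - (c) Multiply each $w(X)$ by $1+\delta g(X)$.
3. Among the functions $z$ of all rounds, return one that minimizes
$$\Psi(z)=\Big(1-2\delta-\frac{2m}{\kappa}\Big)T(z)+\frac{2m}{\kappa}S(z).$$

**Output:** A weight function $z$ with $z(\Gamma)=\kappa$.

**Lemma 4** *The output satisfies $\Psi(z)\le U(m)$. The running time is polynomial in the size of the input, $\log(1/\eta)$ and $1/\delta$.*

*Proof* If the algorithm stops in Step 2(a), then $\Psi(z)=0$. Otherwise, index the rounds by $s$ and let $\mu_s=\kappa^{-1}\sum_Xz_s(X)g_s(X)$.

Round $s$ multiplies $w(\Gamma)$ by $1+\delta\mu_s$. Since $0\le g_s\le1$, it increases $\ln w(X)$ by at least $\delta(1-\delta)g_s(X)$. The final weights satisfy $w(X)\le w(\Gamma)$, so
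$$(1-\delta)\sum_sg_s(X)\le\sum_s\mu_s+\frac{\ln K}{\delta}\qquad\text{for all }X\in\Gamma.$$
Sum this over the set $\mathcal X^*$ of (3), and use $m\ln K/\delta\le\delta R$. It follows that some round satisfies
$$(1-\delta)\,g(\mathcal X^*)\le m\mu+\delta. \tag{5}$$

In that round, $\mathcal X^*$ $\eta$-covers pairs of $\mathcal P_z$ of total weight at least $T(z)-U(m)$. Lemma 3 therefore gives
$$T(z)\,g(\mathcal X^*)\ge T(z)-U(m),\qquad T(z)\,\mu\le\frac1\kappa\sum_{P\in\mathcal P_z}2t_P\omega_P=\frac2\kappa\big(T(z)-S(z)\big).$$
Multiplying (5) by $T(z)$ and substituting, we obtain $\Psi(z)\le(1-\delta)U(m)$.

For the running time, store $w$ as a list of runs on which it is constant. On an edge, $d(\cdot,c)$ is the minimum of two linear functions. Hence the grid of an edge splits into at most two runs on which a given $u_{PC}$ is convex, and into at most four on which it is monotone. The same holds for $v_{PC}$. These runs, and the weight of any sublevel set, are found by binary search.

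If $\omega_{PC}>0$, the maximum in (4) is attained at a value $\theta=u_{PC}(X)$. Along a monotone run the two terms in (4) move in opposite directions, so binary search finds the best $X$ in each run. It also finds $I_C$ and $J_C$, which meet each monotone run in an initial or final part. Each round thus adds only polynomially many runs to the list. Every value of $w$ is a product of at most $R$ rationals of polynomial size. □

### 3.1 The case of a straight-line segment

On a segment the sublevel sets in (4) are runs. We can therefore place the facilities at equally spaced quantiles of $z$.

**Theorem 1** *For every rational $0<\varepsilon\le1$ there is a deterministic $(2,\,2+\varepsilon)$-algorithm for $f^2$ on a segment. Its running time is also polynomial in $1/\varepsilon$.*

*Proof* Run Algorithm 1 with
$$\xi=\varepsilon/4,\qquad\kappa=2m+\xi,\qquad\delta=\xi/(2\kappa).$$
The coefficient of $T(z)$ in $\Psi$ vanishes, so Lemma 4 gives $S(z)\le(1+\xi/2)U(m)$.

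For $0<s\le\kappa$, let $Q(s)$ be the leftmost grid point $x$ with $z(\Gamma\cap[0,x])\ge s$. For $\sigma\in(0,1]$, put
$$\mathcal X_\sigma=\{Q(s):s\in(\sigma+\mathbb Z)\cap(0,\kappa]\}.$$
If $\sigma>\xi$, this set has at most $2m$ points. For any run $I$, the preimage $Q^{-1}(I)$ is an interval of length $z(I)$. So, for uniformly random $\sigma\in(0,1]$, the set $\mathcal X_\sigma$ misses $I$ with probability $\max\{0,1-z(I)\}$.

For each pair $P$, fix a maximizer $\theta$ in (4). Its two sublevel sets are runs, possibly empty, of weight at least $\omega_P$. If $\mathcal X_\sigma$ meets both, it $\eta$-covers $P$. Let $\Lambda(\sigma)$ be the total weight of the pairs for which one of the two runs is missed. Then $U_\eta(\mathcal X_\sigma)\le\Lambda(\sigma)$, and the union bound gives
$$\int_0^1\Lambda(\sigma)\,d\sigma\le2S(z).$$
Consequently, the average of $\Lambda$ over $(\xi,1]$ is at most
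$$\frac{2S(z)}{1-\xi}\le\frac{2+\xi}{1-\xi}\,U(m)\le(2+\varepsilon)U(m).$$
The function $\Lambda$ is a step function with at most $4N$ breakpoints. We try one $\sigma$ in each of its steps within $(\xi,1]$ and keep the best. □

Applying the theorem with $m=1,2,\dots$ until nothing is lost gives the following.

**Corollary 1** *Suppose that all pairs can be covered on a segment with respect to $f^2$, and let $\tau$ be the least number of facilities needed. Then at most $2\tau$ facilities that $\eta$-cover all pairs can be found in time polynomial in the input size and $\log(1/\eta)$.*

*Remark 2* The tolerance serves only to pass from the segment to a grid. If facilities must be chosen from a given finite list of sites, we take that list as $\Gamma$. The same proof then works with $\eta=0$, in comparison with the best $m$ sites.

### 3.2 The case of a tree network

On a larger network, $\omega_P$ may be a sum of many small terms. Independent sampling at a fixed rate would then rarely choose an entry and an exit from the same piece. We instead select pieces at random and sample densely inside them. The argument applies to any network with a shallow elimination tree.

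**Theorem 2** *Given an elimination tree of height $H$ and a rational $0<\varepsilon\le1$, there is a randomized $(\rho,\,1+\varepsilon)$-algorithm for $f^2$ with*
$$\rho=O\big(\varepsilon^{-1}H\log(2M)\log(2N)\big).$$
*Its output always meets both bounds, and its expected running time is also polynomial in $1/\varepsilon$.*

*Proof* Run Algorithm 1 with $\kappa=8m/\varepsilon$ and $\delta=\varepsilon/8$. Lemma 4 gives $(1-\varepsilon/2)T(z)\le U(m)$, so $T(z)\le(1+\varepsilon)U(m)$. It suffices to $\eta$-cover every pair with $\omega_P\ge1$.

Let $J=\lceil\log_2(6M)\rceil$. One *pass* treats independently each piece $C$ and each $\ell\in\{0,\dots,J\}$ with $2^\ell z(C)\ge1$. With probability $2^{-\ell}$, it draws $\lceil2^\ell z(C)\rceil$ independent points of $C$ with probabilities proportional to $z$, and opens facilities there. The expected number of facilities in a pass is at most
$$2(J+1)\sum_Cz(C)\le2(J+1)(H+1)\kappa.$$

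Fix a pair with $\omega_P\ge1$. The pieces with $\omega_{PC}<2^{-J}$ contribute at most $1/2$ to $\omega_P$. For the other pieces put $\omega'_C=\min\{1,\omega_{PC}\}$, so that these numbers sum to at least $1/2$.

For such a piece, let $\ell\ge0$ be least with $2^{-\ell}\le\omega'_C$. Then $\ell\le J$, $2^\ell z(C)\ge1$ and $2^{-\ell}>\omega'_C/2$. If the draw for $(C,\ell)$ takes place, it misses each of the two optimal sublevel sets in (4) with probability at most
$$\exp(-2^\ell\omega_{PC})\le\exp(-1).$$
It thus meets both with probability more than $1/4$. Hence the piece $\eta$-covers $P$ with probability at least $\omega'_C/8$. By independence, the pass fails to $\eta$-cover $P$ with probability at most $\exp(-1/16)$.

Take the union of $\lceil16\ln(4N)\rceil$ passes. With probability at least $3/4$, it $\eta$-covers all pairs with $\omega_P\ge1$. By Markov's inequality, with probability at least $3/4$ its size is at most four times the above bound on its expectation. Both events can be checked, and we repeat until both occur. □

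Recursive removal of centroids gives an elimination tree with $H\le1+\log_2(M+1)$ for a tree. Recursive removal of planar separators [15] gives $H=O(\sqrt M)$ for any plane network.

**Corollary 2** *For $f^2$ and $M,N\ge2$, there are randomized $(\rho,1+\varepsilon)$-algorithms with $\rho=O(\varepsilon^{-1}\log^2M\log N)$ on trees, and with $\rho=O(\varepsilon^{-1}\sqrt M\log M\log N)$ on all plane networks.*

## 4 Lower Bounds on the Number of Facilities

All pairs in this section have weight 1. The lower bounds hold in spite of the tolerance, and hence also for algorithms that meet the levels exactly.

### 4.1 The case of a straight-line segment

We use levels $d_P=\beta\|A_i-A_j\|$, as in the examples of [13]. Each vertex of a digraph will need one facility, and each arc will impose an order on two small displacements. A second facility frees a vertex from all these constraints.

Let $\operatorname{fvs}(G)$ be the least number of vertices whose deletion makes the digraph $G$ acyclic.

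**Lemma 5** *Fix rationals $0<\alpha<\beta<1$. Let $G$ be a loopless digraph on $\{1,\dots,k\}$ with $k$ sufficiently large, and let $k'$ be its number of non-isolated vertices. One can construct in polynomial time an instance on a segment with levels $d_P=\beta\|A_i-A_j\|$ such that*

- *$k'+\operatorname{fvs}(G)$ facilities cover all pairs, and*
- *no smaller set $\eta$-covers all pairs for $\eta=k^{-8}$.*

*Proof* Choose rational points $(\gamma_+,\nu_+)$ and $(\gamma_-,\nu_-)$ on the upper unit circle with
$$k^{-2}\le\gamma_+-\alpha\le2k^{-2},\qquad k^{-2}\le\alpha-\gamma_-\le2k^{-2}.$$
The rational parametrization of the circle provides such points with $O(\log k)$ bits.

For an arc $(p,q)$, let $p_1=\min\{p,q\}$ and $p_2=\max\{p,q\}$. Let $(\gamma,\nu)$ be $(\gamma_+,\nu_+)$ if $p<q$, and $(\gamma_-,\nu_-)$ otherwise. Create an O/D pair with origin $(p_1-\ell\gamma,\ \ell\nu)$ and destination $(p_2+\ell\gamma,\ \ell\nu)$, where
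$$\ell=\frac{(\beta-\alpha)(p_2-p_1)/2+k^{-8}}{1-\beta\gamma}.$$
Its level is $d_P=\beta(p_2-p_1+2\ell\gamma)$. We have $(\beta-\alpha)/2\le\ell=O(k)$, and $\nu$ is bounded away from zero. The network is a segment of the horizontal axis containing $[0,k+1]$ and the projections of all demand points.

Put $\varphi(x)=\sqrt{\ell^2+2\ell\gamma x+x^2}-\ell-\gamma x$. Rationalizing gives the first bound below, and concavity of the square root gives the second:
$$\frac{\nu^2x^2}{2(\ell+|x|)}\le\varphi(x)\le\frac{x^2}{2\ell}. \tag{6}$$

Let the entry be $p_1+x$ and the exit $p_2+y$. The two walks have lengths $\ell+\gamma x+\varphi(x)$ and $\ell-\gamma y+\varphi(-y)$. Write $x_p$ and $x_q$ for the displacements $x,y$ that belong to $p$ and to $q$. The choice of $\ell$ and of the sign of $\gamma-\alpha$ yields
$$u(p_1+x)+v(p_2+y)-d_P=2k^{-8}-|\gamma-\alpha|\,(x_q-x_p)+\varphi(x)+\varphi(-y). \tag{7}$$

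Suppose that $\mathcal X$ $\eta$-covers all pairs. By (2), each arc has an entry and an exit for which (7) is at most $k^{-8}$. Since $\varphi\ge0$, this forces $x_p<x_q$. With $s=\max\{|x|,|y|\}$, it also gives, by (6),
$$\frac{\nu^2s^2}{2(\ell+s)}\le2|\gamma-\alpha|\,s,\qquad\text{so}\qquad s\le\frac{4|\gamma-\alpha|\,\ell}{\nu^2-4|\gamma-\alpha|}=O(1/k).$$
Thus $s<1/2$ for large $k$. Every non-isolated vertex $p$ therefore has a facility in $(p-\frac12,p+\frac12)$. Among the vertices with exactly one such facility, the displacement increases strictly along arcs, so these vertices induce an acyclic graph. Hence $|\mathcal X|\ge k'+\operatorname{fvs}(G)$.

Conversely, let $Z$ be a minimum feedback vertex set. Give the other non-isolated vertices topologically ordered numbers $\pi(p)\in\{0,\dots,k-1\}$, and open the facilities $p+\pi(p)k^{-5}$. For each $p\in Z$, open both $p-k^{-4}$ and $p+k^{-4}$.

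Every arc can now use displacements of absolute value at most $k^{-4}$ with $x_q-x_p\ge k^{-5}$. Its entry lies to the left of its exit, so (2), (6) and (7) give
$$h_P-d_P\le2k^{-8}-k^{-7}+k^{-8}/\ell<0$$
for large $k$. □

We use the following consequence of Svensson's Theorem 1.1 in [18]. Under the Unique Games Conjecture, for every $\zeta>0$ it is NP-hard to distinguish $k$-vertex digraphs with $\operatorname{fvs}\le\zeta k$ from those with $\operatorname{fvs}\ge(1-\zeta)k$. A proof of the conjecture has recently been announced by OpenAI (see [14]), but we keep it as a hypothesis.

**Theorem 3** *Fix rationals $0<\alpha<\beta<1$, and consider $f^2$ on segments with levels $d_P=\beta\|A_i-A_j\|$. Deciding whether $m$ facilities can cover all pairs is NP-hard. If the Unique Games Conjecture holds and P ≠ NP, there is no $(\rho,\lambda)$-algorithm with constant $\rho<2$, for any $\lambda$.*

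*Proof* The first claim follows from Lemma 5, since computing $\operatorname{fvs}$ is NP-hard [8].

For the second, choose $\zeta>0$ with $\rho(1+\zeta)<2(1-2\zeta)$, and take an instance of Svensson's problem. If more than $\zeta k$ vertices carry loops, it is of the second kind. Otherwise, deleting the loops lowers $\operatorname{fvs}$ by at most $\zeta k$. Apply Lemma 5 to the resulting graph $G$, and set $m=\lfloor(1+\zeta)k\rfloor$.

For an instance of the first kind $U(m)=0$, so the algorithm $\eta$-covers all pairs with at most $\rho m$ facilities. For an instance of the second kind, this requires at least
$$k'+\operatorname{fvs}(G)\ge2\operatorname{fvs}(G)\ge2(1-2\zeta)k>\rho m$$
facilities. The algorithm would thus distinguish the two kinds. □

### 4.2 The case of a tree network

Dinur and Steurer [7] proved that, for every $\varepsilon>0$, set cover on $q$ elements is NP-hard to approximate within $(1-\varepsilon)\ln q$. We represent the sets by parallel tracks.

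**Theorem 4** *Let $\alpha=3/5$ and $\varepsilon>0$. Unless P = NP, there is no $((1-\varepsilon)\ln n,\ \lambda)$-algorithm for $f^2$ on plane trees, for any $\lambda$.*

*Proof* Let $\Sigma_1,\dots,\Sigma_k$ be sets with union $\{1,\dots,q\}$. Put $\Delta=5(k+1)$ and $\nu=(3/5,4/5)$. The origins are $A_r=(r\Delta,0)$ and the destinations are $A'_i=((q+i)\Delta,\ k+1)$, for $1\le r,i\le q$. The tree has three kinds of parts:

- a *spine* from $(0,1)$ to $(0,k)$;
- for each $s$, a *track* from $(0,s)$ to $((2q+1)\Delta,\ s)$;
- for each $i\in\Sigma_s$, a *spur* of length 1 in direction $\nu$, starting where track $s$ meets the line $A'_i+\mathbb R\nu$.

Spurs have height $4/5$, so there are no crossings. All $q^2$ origin-destination pairs are present, with levels $\langle\nu,A'_i-A_r\rangle-2/5$. We take $\eta=1/5$.

Define the *delay* of a move as its duration minus the increase of $\langle\nu,\cdot\rangle$. A route meets its level if its total delay is at most $-2/5$. It meets it within $\eta$ if the total delay is at most $-1/5$.

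Walks have nonnegative delay, which is zero in direction $\nu$. A walk of horizontal extent $x$ between a demand point and the tree has delay at least $\frac25x-\frac45(k+1)$. The delays per unit length of riding are as follows.

| Move | Delay |
|---|---|
| right along a track | $0$ |
| left along a track | $6/5$ |
| up a spur | $-2/5$ |
| up the spine | $-1/5$ |
| down a spur or the spine | positive |

Given a set cover with $c$ sets, open the point $A_r+\frac54s\nu$ of track $s$ for every $r$ and every chosen set $\Sigma_s$. For each $i$, also open the tip of one spur for $i$ on a chosen track. Every pair then has a route of delay $-2/5$, so $q(c+1)$ facilities cover all pairs.

Conversely, consider a route from $A_r$ to $A'_i$ with negative delay. It ascends at most one spur, so its negative contributions total at most $(k+1)/5$ in absolute value. Hence both walks have horizontal extent less than $\Delta/2$, and the route travels less than $(k+1)/6$ to the left along tracks.

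A spur for element $i'$ lies within horizontal distance $k+1$ of $A'_{i'}$. The entry therefore lies on some track $s$, at abscissa greater than $\Delta/2$, and the route cannot reach the spine. To have negative delay it must end on a spur of track $s$. The bound on the final walk shows that this spur belongs to $i$, so $i\in\Sigma_s$.

It follows that, if $\mathcal X$ $\eta$-covers all pairs, then for each $r$ the tracks with a facility in the strip $|x-r\Delta|<\Delta/2$ form a set cover. The $q$ strips are disjoint, so one of these covers has at most $|\mathcal X|/q$ sets.

Running the supposed algorithm with $m=q(c+1)$ for $c=1,\dots,k$ therefore yields a cover of size at most $(1-\varepsilon)(c^*+1)\ln(2q)$, where $c^*$ is the optimum. Instances with bounded $c^*$ or bounded $q$ can be solved by enumeration. On the others, the approximation ratio is at most $(1-\varepsilon/2)\ln q$, contradicting [7]. □

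## 5 The Case of Minimal Distance to the Facilities

We now use $f^1$. An additional facility can then do harm, because it may draw a passenger away from a better one. The following three points turn this effect into a logical clause. We fix $\alpha=3/5$, and the *entry cost* of a point at a facility $x$ is the value $u(x)$ in (1).

**Lemma 6** *Consider the points $(0,0)$, $(12,0)$ and $(16,12)$, with facilities on the horizontal axis.*

1. *For any one of the points, there are at most two facilities in $[0,25]$ such that, at their nearest facilities, this point has entry cost at most 12 and the other two have entry cost at most 0.*
2. *There is no set of facilities for which each of the three points has a nearest facility with entry cost below $10^{-3}$.*

*Proof* The sets $\{25\}$, $\{0,25\}$ and $\{0,12\}$ give the costs
$$(10,\,-2,\,0),\qquad(0,\,12,\,0),\qquad(0,\,-7.2,\,\sqrt{160}-7.2),$$
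respectively. This proves the first claim.

For the second, suppose that $x_1,x_2,x_3$ are such facilities. The first cost is $|x_1|-0.6x_1$, so $|x_1|<0.0025$. The third cost is the convex function
$$\sqrt{(x-16)^2+144}-0.6x=\frac{0.64\,(x-25)^2}{\sqrt{(x-16)^2+144}+0.6x}.$$
It vanishes at 25 and exceeds $10^{-3}$ at $25\pm\frac14$. Hence $|x_3-25|<\frac14$. As $x_3$ is nearest to $(16,12)$, no facility lies in $[7.25,\,24.75]$.

The facility $x_2$ is no farther from 12 than $x_1$ is, so $x_2<24.01$. Therefore $x_2<7.25$, and its cost is $12-1.6x_2>0.4$, a contradiction. □

**Theorem 5** *For $f^1$ on a segment with $\alpha=3/5$, it is NP-hard to distinguish between the following cases, where $m$ is part of the input:*

- *some $m$ facilities cover all pairs;*
- *no finite set of facilities $\eta$-covers all pairs for $\eta=10^{-10}$.*

*Hence, unless P = NP, there is no $(\rho,\lambda)$-algorithm for any $\rho$ and $\lambda$.*

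*Proof* We reduce from set splitting [8, problem SP4]. Given triples of elements, possibly with repetitions, the task is to color the elements red and blue so that no triple is monochromatic.

Let $\xi=10^{-4}$. We place *blocks* with centers at consecutive multiples of 1000 on the axis, and measure coordinates from the center of the block concerned. From left to right there are:

- a *left block* for each triple, with the three points of Lemma 6, matched with the entries of the triple;
- a block for each element, with points $O=(-3\xi,0)$, $E=(-2\xi,0)$ and a *guard* $(0,20)$;
- a *right block* for each triple, which is the mirror image of its left block;
- a last block, with the single point $Z=(0,0)$.

The network is a segment extending at least 100 beyond the first and last centers. Each point of a left block sends a trip to the point $E$ of its element. Each point of a right block receives a trip from the point $O$ of its element. Each guard sends a trip to $Z$. All weights are 1.

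The level of a trip is $\alpha$ times the distance between the two block centers, plus an *allowance*. The allowance is 16 for guards and $24+2\xi$ otherwise. These levels, increased by $\eta$, are below the direct distances.

Evaluate $u$ and $v$ in the local coordinates of the origin and of the destination. By (2), an $\eta$-covered trip has $u+v$ at most its allowance plus $\eta$. Conversely, a trip is covered if $u+v$ is at most its allowance and its entry lies to the left of its exit.

*Suppose that a valid coloring exists.* Open $Z$. Open $\{15\}$ in each red element block, and $\{-15-2\xi,\ 15\}$ in each blue one. Each guard uses the facility 15, at cost 16, so its trip is covered. At their nearest facilities, $O$ and $E$ have the following costs.

| Element | Entry cost of $O$ | Exit cost of $E$ |
|---|---|---|
| red | $6+3\xi$ | $24+2\xi$ |
| blue | $24+0.2\xi$ | $6-1.2\xi$ |

In each left block, apply Lemma 6(1) to a point whose element is blue. In each right block, apply its mirror image to a point whose element is red. Every demand point has its nearest facility in its own block, and every trip stays within its allowance. We may take $m$ to be twice the number of blocks.

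*Suppose that some set $\eta$-covers all pairs.* The exit cost of $Z$ is nonnegative, so each guard has a nearest facility $x$ with
$$\sqrt{x^2+400}-0.6x-16=\frac{0.64\,(x-15)^2}{\sqrt{x^2+400}+0.6x+16}\le\eta.$$
This convex function vanishes at 15 and exceeds $\eta$ at $15\pm\xi$. So $|x-15|<\xi$, and the element block has no facility in $(-15+\xi,\ 15-\xi)$.

Color the element blue if $E$ has a nearest facility with negative coordinate, and red otherwise. If it is red, every nearest facility of $E$ has exit cost greater than $24-5\xi$. If it is blue, every nearest facility of $O$ has negative coordinate, since $O$ lies strictly to the left of $E$. Each of these has entry cost greater than $24-5\xi$.

If a triple were entirely red, each point of its left block would have a nearest facility with entry cost below $7\xi+\eta<10^{-3}$. This contradicts Lemma 6(2). An entirely blue triple gives the same contradiction in its right block. The coloring is therefore valid. □

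## 6 Conclusions and Extensions

We have studied how many extra facilities allow a polynomial algorithm to compete with an optimal solution of the trip covering problem, with an additive tolerance that may be exponentially small.

- On a segment with fastest routes, a factor of 2 suffices. It is optimal if the Unique Games Conjecture holds and P ≠ NP.
- On trees with fastest routes, a polylogarithmic factor suffices for a randomized algorithm, and a logarithmic factor is necessary under standard assumptions.
- The two passenger models agree for two facilities but differ sharply in general. With nearest facilities, even an unlimited budget leaves an NP-hard problem on a segment.

Some questions remain open. We do not know whether the loss ratio $2+\varepsilon$ in Theorem 1 is the best possible for $2m$ facilities. The upper and lower bounds for trees do not match, and for networks with cycles the gap is much larger. Finally, our guarantees concern lost demand, so they are most informative when $m$ facilities can cover most of the traffic. The case in which only a small share can be covered calls for other methods.
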